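# Moving-Boundary Port-Hamiltonian Systems at Arbitrary Speed: Well-Posedness, Zeno Rays, and Dynamic Meshing in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear first-order port-Hamiltonian systems on time-varying intervals, and finite networks of them, with a $C^1$ energy density and characteristic speeds of constant multiplicity. The boundary motion need only be absolutely continuous, so its velocity may cross the characteristic speeds infinitely often. If the ends are terminated separately, we show for every such motion that a measurable linear boundary condition is well-posed exactly when it is given by a bounded scattering matrix. If ends are coupled, conservation of power at every instant does not imply conservation of energy, even for $C^\infty$ motions. We identify the exact obstruction: all solutions under all passive terminations obey the power balance if and only if almost no boundary event lies on a ray with infinitely many reflections. Finally, we prove that a passive discontinuous Galerkin scheme on regular dynamic meshes converges for all finite-energy data. This holds directly for separate terminations, and with a vanishing damping for passive couplings that satisfy the ray condition.

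## 1 Introduction

Boundary port-Hamiltonian (pH) distributed parameter systems (DPSs) describe fields that exchange energy with their surroundings through boundary ports [2]. On a fixed interval, their use in control rests on two facts. Maximal passive boundary conditions produce unique solutions that respect the power balance [3], and well-posedness of general boundary conditions can be decided by a matrix test [4,5].

Meijer, Das and Weiland [1] extended the modelling framework to an interval $[a(t),b(t)]$, motivated by phase transitions, deforming structures and dynamic meshing. Assuming $\dot a\dot b\geqslant0$, they proposed a time-varying Stokes–Dirac structure whose ports contain the square roots of the boundary velocities. They place no bound on these velocities. Existence and uniqueness of solutions are not treated there, and their discretization loses the power balance when the boundaries move.

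The difficulty is that a wave enters or leaves the domain according to its speed *relative to the boundary*. The number of boundary conditions therefore changes whenever the boundary velocity crosses a characteristic speed, and a boundary can overtake a wave that it has just emitted. Interfaces that outrun waves are of current interest in space-time media [6].

Existing theory restricts such crossings. Results for hyperbolic equations on moving intervals assume non-characteristic boundaries, see, e.g., [7,8]. For the moving-interface pH models of [9], Kilian et al. [10] obtained Kato stability in a special case and left the generation of an evolution family open. The classical theory of symmetric systems requires a boundary matrix of constant rank [11,12]. Changes of rank across a smooth submanifold of the boundary have been treated under structural hypotheses [13,14,15], while in general weak and strong solutions can differ [16]. On the numerical side, [17] gives a structure-preserving moving-mesh method for scalar transport on a fixed interval.

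This leaves three questions. Firstly, which boundary conditions are well-posed when the motion is unrestricted? Secondly, when does a power-conserving structure at every instant make the solutions conserve energy? Thirdly, can these solutions be computed on a dynamic mesh that retains a power balance?

We answer them for linear first-order systems in one space dimension, with $C^1$ energy density, speeds of constant multiplicity and absolutely continuous motion. This class contains all systems considered in [1].

1. With separately terminated ends, a boundary condition is well-posed if and only if it has a bounded scattering matrix (Theorem 1). No further condition on the motion is needed. The reason is that successive reflections at one end change the wave speed monotonically.
2. With coupled ends, a smooth lossless system can lose all its energy in finite time, or create energy from rest (Proposition 1). Theorem 2 gives necessary and sufficient conditions on the motion for uniqueness and for the power balance to hold under all passive terminations.
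3. A passive dynamic-mesh scheme converges in the energy norm for separate terminations. With a vanishing damping, it also converges for all passive networks that meet the conditions of Theorem 2 (Theorem 3). The meshes must be locally quasi-uniform, with a uniform bound on the time integral of the largest node speed.

To our knowledge these results are new, but several tools are borrowed. Traces along characteristics and the damping of conservative boundary conditions come from kinetic theory [18]. There, infinitely many reflections are a known cause of mass loss for positive $L_1$ semigroups [19]. Theorem 2 is also in the spirit of Aizenman's work relating uniqueness to almost-everywhere completeness of flows [20]. The discretization is an arbitrary Lagrangian–Eulerian discontinuous Galerkin method, see [21], and [22] for pH systems on fixed meshes. Our contribution to it is the convergence theorem.

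Section 2 defines the systems and their solutions. Section 3 contains the results on well-posedness and energy, Section 4 treats dynamic meshing, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Notation and preliminaries

Let $\mathbb T=[0,T]$ and $(r)_\pm=\max\{\pm r,0\}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the spatial $L_2$ norm and inner product, summed over all segments of a network. Functions are extended by zero outside their segment.

### 2.1 Linear first-order boundary pH-DPSs

A *network* consists of finitely many segments $[a(t),b(t)]$. Each carries its own system

$$\partial_tx=(J_0+J_1\partial_s)(Qx)+g_0,\qquad H=\frac12\int_{a(t)}^{b(t)}x^\top Qx\,\mathrm ds,\tag{1}$$

where $J_0=-J_0^\top$ and $J_1=J_1^\top$ are real $n\times n$ matrices and $g_0$ is a distributed input. The matrix $J_1$ may be singular.

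**Assumption 1.** On every segment:

(i) $a$ and $b$ are absolutely continuous, and $a<b$ on $\mathbb T$;

(ii) $Q\in C^1(\mathbb R,\mathbb R^{n\times n})$ is symmetric positive definite, and the multiplicities of the eigenvalues of $J_1Q(s)$ do not depend on $s$.

This assumption is in force throughout. Item (ii) holds for every constant positive definite $Q$.

By (ii), $-Q^{1/2}J_1Q^{1/2}=O\Lambda O^\top$ with $O$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\leqslant\dots\leqslant\lambda_n$, all of class $C^1$. Put $R=Q^{1/2}O$, $w=R^\top x$ and $g=R^\top g_0$. Then $Qx=Rw$, $H=\frac12\|w\|^2$, and (1) becomes

$$\partial_tw+\Lambda\partial_sw+\tfrac12\Lambda'w=F,\qquad F=Kw+g.\tag{2}$$

Here $K=R^\top J_0R+\frac12(R^\top J_1R'-R'^\top J_1R)$ is continuous and skew-symmetric. We call the index $j$ a *family* and $\lambda_j$ its speed.

By Sylvester's law of inertia, each $\lambda_j$ has constant sign. Define

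$$\xi_j(t,s)=\int_0^s\frac{\mathrm d\sigma}{|\lambda_j(\sigma)|}-t\operatorname{sgn}\lambda_j\quad\text{if }\lambda_j\neq0,\qquad \xi_j(t,s)=s\quad\text{if }\lambda_j=0.$$

The level sets of $\xi_j$ are the characteristics, and we call the value of $\xi_j$ their *label*. The substitution

$$w_j=\sqrt{\partial_s\xi_j}\;u_j(t,\xi_j),\qquad F_j=\sqrt{\partial_s\xi_j}\;\hat F_j(t,\xi_j)\tag{3}$$

preserves $L_2$ norms and turns (2) into $\partial_tu_j=\hat F_j$.

### 2.2 Boundary ports and solutions

A *channel* $c$ is a family $j$ together with an end of its segment. Set

$$r_c=\lambda_j(a)-\dot a\ \text{ at a left end},\qquad r_c=\dot b-\lambda_j(b)\ \text{ at a right end}.$$

The channel is *incoming* when $r_c>0$ and *outgoing* when $r_c<0$. An end is *sonic* when $r_c=0$ for one of its channels. The incoming and outgoing *waves* are

$$p_c=\sqrt{(r_c)_+}\;w_j|_{\rm end},\qquad q_c=\sqrt{(r_c)_-}\;w_j|_{\rm end}.\tag{4}$$

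Compared with the ports in [1], the square roots are taken of relative velocities.

Let $z_c(t)$ be the value of $\xi_j$ at the end, so that $|\dot z_c|=\partial_s\xi_j\,|r_c|$. A label is *regular* if, for both channels of its family, $z_c$ takes this value only finitely often, always in $(0,T)$ and with a nonzero derivative. Almost every label is regular (Appendix A).

A *flight* is a maximal piece of a characteristic with regular label that lies inside its segment. It occupies a time interval $(t^-,t^+)$. If $t^->0$, it is *emitted* through an incoming channel. If $t^+<T$, it is *absorbed* through an outgoing channel.

**Definition 1.** Let $\int_0^T\|g\|\,\mathrm dt<\infty$. A *solution* is a function $w$ with $\operatorname{ess\,sup}_t\|w(t)\|<\infty$ that satisfies (2) in the sense of distributions in the interior of the space-time domain.

By (3), a solution has a representative that is absolutely continuous along almost every flight, up to both endpoints. We always use this representative. It defines $w(t)$ for every $t\in\mathbb T$, and the waves (4) for almost every $t$. No integrability of the waves is assumed.

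The ends of the network are partitioned into *junctions*, and only ends in the same junction may be coupled. The ends are *separated* if every junction is a single end. An *event* $\omega$ is a junction together with a time in $(0,T)$. The set of events carries Lebesgue measure. The vectors $p(\omega)$ and $q(\omega)$ collect the waves of that junction, and integrals such as $\int_0^t|p|^2$ include a sum over junctions.

A *termination* is a boundary condition

$$p=Sq+Bv\quad\text{at almost every event}.\tag{5}$$

Here $v$ is an external input, and $\Sigma=[S\ \ B]$ is a bounded measurable matrix function of the event whose rows vanish for channels that are not incoming. *Data* are an initial state $w_0\in L_2$, an input $v\in L_2$, and a function $g$ as in Definition 1.

## 3 Well-posedness of moving-boundary port-Hamiltonian systems

### 3.1 Rays

Write $\omega\to\omega'$ if some flight is emitted at the event $\omega$ and absorbed at $\omega'$.

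**Definition 2.** A *ray* is a finite or infinite chain $\cdots\to\omega_k\to\omega_{k+1}\to\cdots$ together with its flights. The *depth* of the network is the supremum of the number of flights in a ray. Let $Z_-$ be the set of events at which an infinite ray ends, and $Z_+$ the set of events at which one starts. The network is *Zeno-free* if both sets have measure zero.

These notions depend only on the motion, the speeds and the junctions. They do not depend on $J_0$ or on the termination.

**Lemma 1.** Let $\ell$ be the smallest length of a segment on $\mathbb T$, let $\bar\lambda$ bound all $|\lambda_j|$ on the domain, and put $L=\bar\lambda T+\sum\int_0^T|\dot a|$, where the sum runs over the segments.

(i) If the ends are separated, the depth is at most $(n+1)(1+L/\ell)$, where $n$ is the largest number of families of a segment.

(ii) If the motion is $C^1$ and no two ends of a junction are ever sonic simultaneously, the depth is finite.

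(iii) If every $z_c$ is piecewise monotone, the depth is finite. This is the case if $Q$ and the motion are real analytic.

(iv) If the motion is $C^1$, every $Q$ is constant, and the ends of each junction share a common velocity, then $Z_-=Z_+=\emptyset$.

*Proof.* See Appendix B. ∎

Item (i) holds because a left end absorbs only waves slower than itself and emits only faster ones. Item (iv) covers an interface between homogeneous media.

### 3.2 Well-posed boundary conditions

A *boundary relation* is a measurable family of subspaces $\mathcal N(\omega)$ of the space of pairs of incoming and outgoing waves at $\omega$. Their dimensions are not prescribed.

We call $\mathcal N$ *well-posed* if there is a constant $C$ with the following property. On every $[\tau_1,\tau_2]\subset\mathbb T$, for every initial state in $L_2$ and every $g$, there is exactly one solution with $(p,q)\in\mathcal N$ almost everywhere, and it satisfies

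$$\|w(t)\|\leqslant C\Big(\|w(\tau_1)\|+\int_{\tau_1}^t\|g\|\Big).$$

**Theorem 1.** Suppose that the ends are separated or, more generally, that the depth is finite.

(a) A boundary relation is well-posed if and only if, almost everywhere, it is the graph $p=Sq$ of an essentially bounded matrix function $S$.

(b) For every termination and all data there is exactly one solution. It belongs to $C(\mathbb T,L_2)$ and satisfies

$$\sup_t\|w(t)\|+\|p\|_{L_2}+\|q\|_{L_2}\leqslant C\Big(\|w_0\|+\|v\|_{L_2}+\int_0^T\|g\|\Big),\tag{6}$$

$$\|w(t)\|^2+\int_0^t|q|^2=\|w_0\|^2+\int_0^t|p|^2+2\int_0^t\langle w,g\rangle.\tag{7}$$

The constant $C$ depends only on the depth, on $T$, and on bounds for $S$, $B$ and $K$.

*Proof.* See Appendix C. ∎

For separated ends, the velocities may thus be unbounded, of either sign, and sonic on an arbitrary set of times. Neither passivity nor continuity of $S$ is required.

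### 3.3 Illustrative example: Ideal transmission line

Consider the transmission line (TL) $\partial_tV=-\partial_sI$, $\partial_tI=-\partial_sV$. Here $w_1=(V-I)/\sqrt2$ and $w_2=(V+I)/\sqrt2$ have speeds $-1$ and $1$. The left end needs two boundary conditions when $\dot a<-1$, one when $|\dot a|<1$, and none when $\dot a>1$.

Impose any termination at the right end. At the left end, set the incoming waves to zero when $\dot a\leqslant-1$, and impose $w_2=\varrho w_1$ with a constant $\varrho\neq0$ when $|\dot a|<1$. A short circuit corresponds to $\varrho=-1$. For $|\dot a|<1$ we find

$$S=\varrho\sqrt{\frac{1-\dot a}{1+\dot a}}.$$

By Theorem 1, this system is well-posed exactly when $1+\dot a$ is essentially bounded away from zero on $\{|\dot a|<1\}$. The velocity may cross $+1$ in any manner. If the reflection law is replaced by $p=\varrho q$, the system is well-posed for every motion.

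### 3.4 Conservation of energy

We now allow arbitrary junctions. A termination is *passive* if $|\Sigma|\leqslant1$ almost everywhere. Its output $y=(I-\Sigma^\top\Sigma)^{1/2}(q,v)$ satisfies

$$|p|^2+|y|^2=|q|^2+|v|^2,\tag{8}$$

so $\frac12|y|^2$ is the power dissipated or extracted at the junction. The integrals in (7) may now diverge, and the appropriate form of the power balance is

$$\|w(t)\|^2+\int_0^t|y|^2=\|w_0\|^2+\int_0^t|v|^2+2\int_0^t\langle w,g\rangle,\qquad t\in\mathbb T.\tag{9}$$

**Theorem 2.** For every network, the following statements hold.

(a) For every passive termination and all data, there is a solution that satisfies (9) with "$\leqslant$".

(b) Solutions are unique for all passive terminations and all data if and only if $Z_-$ has measure zero.

(c) All solutions satisfy (9), for all passive terminations and all data, if and only if the network is Zeno-free. In that case the solution is unique and belongs to $C(\mathbb T,L_2)$.

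*Proof.* See Appendix D. ∎

The conditions in (b) and (c) can fail for smooth motions that satisfy the assumptions of [1].

**Proposition 1.** Consider the transport equation $\partial_tx=-\partial_sx$ for $t\in[0,2]$, with

$$\sqrt{|1-\dot a|}\;x(t,a)=\sqrt{|1-\dot b|}\;x(t,b).\tag{10}$$

There are $C^\infty$ motions with $\dot a,\dot b>0$, arbitrarily close to $[t,t+1]$ in any given $C^k$ norm, for which (10) is a passive termination with $y=0$ and:

(i) some nonzero initial state has a unique solution, whose energy is constant for $t<1$ and zero for $t\geqslant1$.

There are also motions with the same properties for which, instead of (i):

(ii) the zero initial state has infinitely many solutions.

*Proof.* See Appendix E. ∎

In the frame moving with the wave, (10) says that the boundary flow $\hat f_\partial$ of [1] vanishes. No power crosses the ports at any instant, yet energy is not conserved. In particular, no energy-conserving discretization can converge in $L_2$ to the solution in (i) at times $t\geqslant1$.

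### 3.5 Illustrative example continued: Ideal TL

Continuity of the velocity in Lemma 1(iv) cannot be weakened to boundedness. Join two copies of the TL on $[-3,\zeta(t)]$ and $[\zeta(t),3]$. Let $t_k=1-2^{-k}$, $\zeta(0)=0$, and $\dot\zeta=3(-1)^k$ on $(t_k,t_{k+1})$, with $\zeta$ constant for $t\geqslant1$.

For $t<1$, both channels ahead of the interface are outgoing and both channels behind it are incoming. Pass each outgoing wave unchanged to the opposite family on the other side. Use lossless reflections at the outer ends, and at the interface for $t\geqslant1$.

During phase $k$, the interface absorbs a length $4\cdot2^{-k-1}$ of the wave travelling towards it. It emits this wave as a pulse of length $2\cdot2^{-k-1}$, which is exactly what it absorbs during phase $k+1$. A left-moving pulse initially supported in $(0,2)$ is therefore halved in width at every phase, keeps its energy for $t<1$, and has disappeared at $t=1$.

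## 4 Application to dynamic meshing

### 4.1 Spatial discretization scheme

Divide each segment by absolutely continuous nodes $a=s_0<\dots<s_N=b$, with $N\geqslant2$. Let $\mathbb S_i=[s_{i-1},s_i]$ have length $h_i(t)$. Put $h=\max_{i,t}h_i(t)$ and $W(t)=\max_i|\dot s_i(t)|$.

**Assumption 2.** There is a constant $\kappa$, independent of the mesh, such that $\kappa^{-1}\leqslant h_i/h_{i+1}\leqslant\kappa$ and $\int_0^TW\leqslant\kappa$.

The uniform dynamic grid of [1] satisfies this assumption. Since only the realized node trajectories matter, the nodes may also be steered online using the computed state.

Fix $k\geqslant1$. On each element, $w_h$ is a polynomial in $s$ of degree at most $k$, and $w_h(0)$ is the $L_2$ projection of $w_0$. For every such polynomial $\psi$ with absolutely continuous coefficients, we require

$$\frac{\mathrm d}{\mathrm dt}\int_{\mathbb S_i}\psi w_{h,j}=\int_{\mathbb S_i}\Big\{\big(\partial_t\psi+\lambda_j\partial_s\psi+\tfrac12\lambda_j'\psi\big)w_{h,j}+\psi\,(Kw_h+g)_j\Big\}+\big[\psi\Phi_j\big]_{s_{i-1}}^{s_i}.\tag{11}$$

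At an interior node with one-sided values $w^L_{h,j}$ and $w^R_{h,j}$, the flux is

$$\Phi_j=\tfrac12(\dot s_i-\lambda_j)(w_{h,j}^L+w_{h,j}^R).$$

At the ends, we set $q_{h,c}=\sqrt{(r_c)_-}\,w_{h,j}$ and $p_h=Sq_h+Bv$, and take

$$\Phi_j=\pm\sqrt{|r_c|}\,(p_{h,c}-q_{h,c}),$$

with the plus sign at $b$ and the minus sign at $a$. This is a linear ordinary differential equation with integrable coefficients, so it has a unique solution. We denote the residual of the boundary condition by $\delta_{h,c}=p_{h,c}-\sqrt{(r_c)_+}\,w_{h,j}$.

### 4.2 Power balance and convergence

**Theorem 3.** (a) For every mesh,

$$\frac{\mathrm d}{\mathrm dt}\|w_h\|^2=|p_h|^2-|q_h|^2-|\delta_h|^2+2\langle w_h,g\rangle.\tag{12}$$

(b) Let the ends be separated, and let $h\to0$ under Assumption 2. For every termination and all data,

$$\sup_t\|w_h(t)-w(t)\|+\|p_h-p\|_{L_2}+\|q_h-q\|_{L_2}+\|\delta_h\|_{L_2}\to0.$$

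(c) Let the network be Zeno-free and $\Sigma$ passive. Run the scheme with $\theta\Sigma$, where $0<\theta<1$, and put $y_h=(I-\Sigma^\top\Sigma)^{1/2}(q_h,v)$. If first $h\to0$ under Assumption 2 and then $\theta\uparrow1$, we have $w_h(t)\to w(t)$ in $L_2$ for every $t$, and $y_h\to y$ in $L_2$.

*Proof.* See Appendix F. ∎

The moving elements exchange power without loss. The scheme is passive rather than exactly lossless, but its numerical dissipation is confined to the physical ends and vanishes in the limit. For the TL, taking $\psi=1$ in (11) shows that total charge and flux also change only through the ends.

## 5 Conclusions

For one-dimensional pH-DPSs satisfying Assumption 1, separate terminations are well-posed under every absolutely continuous motion, and boundedness of the scattering matrix is also necessary. For coupled ends, the power balance holds under all passive terminations exactly when infinite rays are negligible. Both settings admit convergent passive discretizations on dynamic meshes, with a vanishing damping in the second. We have not treated convergence rates, speeds of variable multiplicity, boundaries driven by the state, or higher dimensions.

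# Appendix

## A Integration along flights

We use the area formula [23, Ch. 3]. For $z$ absolutely continuous and $\chi\geqslant0$ measurable,

$$\int_0^T\chi|\dot z|\,\mathrm dt=\int_{\mathbb R}\sum_{t:\,z(t)=\xi}\chi(t)\,\mathrm d\xi.\tag{A.1}$$

Take first $\chi=1$, and then the indicator of the set where $\dot z_c$ vanishes or does not exist. This shows that almost every label is regular. It also shows that $z_c(t)$ is regular for almost every $t$ with $r_c(t)\neq0$. At such a time, exactly one flight is emitted or absorbed through $c$.

Number the flights of each label chronologically. Equip the set of flights with the measure $\mathrm d\gamma$ that is Lebesgue measure in the label and counting measure in the family and the number. The times $t^\pm$ are measurable, because the number of crossings before a given time is measurable in the label. A flight is *present* at $t$ if $t^-\leqslant t\leqslant t^+$.

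By (A.1), emission through $c$ identifies $\mathrm d\gamma$ with $|\dot z_c|\,\mathrm dt$ on $\{r_c>0\}$, and absorption does so on $\{r_c<0\}$. In particular, both identifications preserve null sets.

Write $u(t,\gamma)$ and $\hat F(t,\gamma)$ for the functions in (3) on the flight $\gamma$. Equation (2) is equivalent to

$$u(t,\gamma)=u(t^-,\gamma)+\int_{t^-}^t\hat F(\tau,\gamma)\,\mathrm d\tau\quad\text{on almost every flight}.\tag{A.2}$$

The waves (4) are the endpoint values of $u$ multiplied by $\sqrt{|\dot z_c|}$. Hence, for a measurable set $E$ of events,

$$\int_E|p|^2=\int_{\text{emitted in }E}u(t^-,\gamma)^2\,\mathrm d\gamma,\qquad\int_E|q|^2=\int_{\text{absorbed in }E}u(t^+,\gamma)^2\,\mathrm d\gamma.\tag{A.3}$$

Similarly, $\|w(t)\|^2$ is the integral of $u(t,\gamma)^2$ over the flights present at $t$.

Given $w_0$, $p$ and $F$, formula (A.2) determines $w$. Evaluate it at $\min\{t,t^+\}$ on the flights with $t^-\leqslant t$. Minkowski's inequality gives

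$$\Big(\|w(t)\|^2+\int_0^t|q|^2\Big)^{1/2}\leqslant\Big(\|w_0\|^2+\int_0^t|p|^2\Big)^{1/2}+\int_0^t\|F\|.\tag{A.4}$$

For any solution and any measurable set $G$ of flights, let $w^G$ be $w$ restricted to these flights, and let $p^G,q^G$ be its waves. Integrating $\partial_tu^2=2u\hat F$ over $G$ gives

$$\|w^G(t)\|^2+\int_0^t|q^G|^2=\|w^G(0)\|^2+\int_0^t|p^G|^2+2\int_0^t\langle w^G,F\rangle.\tag{A.5}$$

The two wave integrals are finite or infinite together, and all other terms are finite.

Finally, fix $t$. For almost every label, $u_j(\cdot,\xi)$ is continuous at $t$. By Fatou's lemma, the essential bound on $\|w(t)\|$ therefore holds at every time, and $w$ is weakly continuous in $L_2$. It is strongly continuous whenever $\|w(t)\|$ is continuous.

## B Proof of Lemma 1

A flight in a ray either *returns* to the end that emitted it or *crosses* its segment. During a crossing, its distance from $a$ changes by at least $\ell$, so $\ell\leqslant\int_{t^-}^{t^+}(\bar\lambda+|\dot a|)$. The flights of a ray occupy disjoint time intervals. Hence a ray has at most $L/\ell$ crossings.

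(i) Suppose that a left end absorbs family $j$ and emits family $j'$ at the same time. Then $\lambda_j(a)<\dot a<\lambda_{j'}(a)$, so $j<j'$. At a right end we get $j>j'$. Consecutive returning flights belong to the same end, so there are at most $n$ of them in a row. A ray thus has at most $L/\ell+n(1+L/\ell)$ flights.

(ii) If the depth is infinite, there are pairs of consecutive returning flights whose total duration tends to zero. Along a subsequence, their channels $c,c'$ are fixed and their times tend to some $t_*$. The function $r_c$ changes sign during the first flight, and $r_{c'}$ during the second. By continuity, $r_c(t_*)=r_{c'}(t_*)=0$.

The two channels belong to one junction, hence by hypothesis to one end. Their speeds agree at one point, hence everywhere by constant multiplicity. Thus $r_c=r_{c'}$. This contradicts $r_c<0<r_{c'}$ at the event joining the two flights.

(iii) A returning flight in channel $c$ has $z_c(t^-)=z_c(t^+)$, and $z_c$ is not constant in between. Its time interval therefore contains one of the finitely many points that separate the monotone pieces of $z_c$. This bounds the number of returning flights in a ray. In the analytic case, each $r_c$ vanishes identically or has finitely many zeros.

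(iv) The times along an infinite ray, in either direction, converge to some $t_*$. Eventually all flights are returning and belong to one junction. Let $\zeta$ be the position of one of its ends. By the mean value theorem, the speed of each such flight is a value of $\dot\zeta$ during that flight. There are finitely many speeds, so eventually all equal $\lambda=\dot\zeta(t_*)$.

Then $\zeta(t)-\lambda t$ has the same value at infinitely many events of the ray. For the channel of any of these flights, $z_c$ is an affine function of $\zeta(t)-\lambda t$. Hence $z_c$ takes the label of that flight infinitely often, which contradicts regularity. ∎

## C Proof of Theorem 1

### C.1 Existence and uniqueness

First regard $F$ as given, with $\int\|F\|<\infty$. By (A.2), $q=\mathcal Tp+q^0$. Here $q^0$ is the outgoing wave produced by $w_0$ and $F$ when $p=0$. The operator $\mathcal T$ carries each incoming value to the end of its flight, with the weights $\sqrt{|\dot z_c|}$. It acts on all measurable functions and, by (A.4), is a contraction on $L_2(0,t)$ for each $t$. The termination reads

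$$p=S\mathcal Tp+Sq^0+Bv.\tag{C.1}$$

The value $(S\mathcal Tp)(\omega)$ depends only on the values $p(\omega')$ with $\omega'\to\omega$. If the depth is $D$, then $(S\mathcal T)^{D+1}=0$. Thus (C.1) has exactly one measurable solution,

$$p=\sum_{k=0}^D(S\mathcal T)^k(Sq^0+Bv).$$

Together with (A.4), this gives

$$\|w(t)\|+\|p\|_{L_2(0,t)}+\|q\|_{L_2(0,t)}\leqslant C\Big(\|w_0\|+\|v\|_{L_2(0,t)}+\int_0^t\|F\|\Big).\tag{C.2}$$

Now map $\tilde w\in L_\infty(\mathbb T,L_2)$ to the solution with $F=K\tilde w+g$. By (C.2), the $k$-th iterate of this map has Lipschitz constant at most $(CT\sup|K|)^k/k!$. It therefore has a unique fixed point, and Grönwall's inequality yields (6).

Identity (A.5) for all flights, with $\langle w,Kw\rangle=0$, gives (7) and hence continuity. The argument applies on every subinterval with the same constant. This proves (b) and the sufficiency in (a).

We also record a consequence for networks of arbitrary depth. If $\operatorname{ess\,sup}|S|<1$, the Neumann series solves (C.1) in $L_2$. The same argument then produces a continuous solution with $L_2$ waves that satisfies (7).

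### C.2 Necessity

Let $\mathcal N$ be well-posed. The iteration above, now with $-K$, shows that it is also well-posed for $K=0$. We may thus take $F=0$, so that $u$ is constant on flights.

For rational $0<\tau_1<\tau_2<T$, let $E$ be the set of events in $(\tau_1,\tau_2)$ whose absorbed flights all start before $\tau_1$ and whose emitted flights all end after $\tau_2$. Countably many such sets cover the events, so it suffices to work on one of them.

Let $(p,q)$ be an $L_2$ function with values in $\mathcal N$, supported in $E$. Assign the corresponding constant values to the flights that meet $E$, and zero to all other flights. This defines a solution on $[\tau_1,\tau_2]$ that satisfies the boundary relation. By (A.3),

$$\|w(\tau_1)\|=\|q\|_{L_2},\qquad\|w(\tau_2)\|=\|p\|_{L_2}.$$

Hence $\|p\|_{L_2}\leqslant C\|q\|_{L_2}$. Apply this to the projections of rational vectors onto $\mathcal N(\omega)$, restricted to arbitrary measurable subsets of $E$. We obtain $|p|\leqslant C|q|$ on $\mathcal N(\omega)$ for almost every $\omega\in E$. Thus $\mathcal N(\omega)$ is the graph of a map of norm at most $C$, defined on some subspace of the outgoing waves.

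Every outgoing wave $q\in L_2(E)$ is produced by a suitable state at time $\tau_1$, regardless of the boundary condition. A solution exists for that state, so $q(\omega)$ lies in this subspace almost everywhere. Choosing for $q$ the indicator of each outgoing channel shows that the subspace is the whole outgoing space. ∎

## D Proof of Theorem 2

### D.1 Existence

For $\theta<1$, let $w^\theta$ be the solution for the termination $\theta\Sigma$ obtained at the end of Appendix C.1. Put $y^\theta=(I-\Sigma^\top\Sigma)^{1/2}(q^\theta,v)$. Then $|p^\theta|^2+|y^\theta|^2\leqslant|q^\theta|^2+|v|^2$, so (7) gives

$$\|w^\theta(t)\|^2+\int_0^t|y^\theta|^2\leqslant\|w_0\|^2+\int_0^t|v|^2+2\int_0^t\langle w^\theta,g\rangle.\tag{D.1}$$

Along a sequence $\theta\uparrow1$, the functions $w^\theta$ converge weakly-$*$ in $L_\infty(\mathbb T,L_2)$ to a solution $w$ of (2), and $y^\theta$ converges weakly in $L_2$.

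By (A.2), for $t^-\leqslant t\leqslant t^+$,

$$u(t,\gamma)=\frac1{t^+-t^-}\int_{t^-}^{t^+}\Big(u(\tau,\gamma)+\int_\tau^t\hat F\Big)\mathrm d\tau.$$

Consider the flights of duration greater than $\eta>0$. Their endpoint values, and their values at any fixed time, are bounded linear functions of $(w,F)\in L_1(\mathbb T,L_2)^2$ with values in $L_2(\mathrm d\gamma)$. These values therefore converge weakly.

Letting $\eta\downarrow0$, we get $w^\theta(t)\rightharpoonup w(t)$ for every $t$. Moreover, $(p^\theta,q^\theta)\rightharpoonup(p,q)$ in $L_2$ on the set of events all of whose flights last longer than $\eta$. These sets exhaust the events. Hence $w(0)=w_0$, (5) holds, and $y^\theta\rightharpoonup y$. Lower semicontinuity in (D.1) proves (a).

### D.2 Sufficiency in (b) and (c)

Suppose that $Z_-$ is null, and let $w$ be any solution. Let $E_k$ be the set of events at which no ray with $k$ flights ends, with $E_0=\emptyset$. These measurable sets increase. Each event has finitely many predecessors, so by König's lemma their union is the complement of $Z_-$.

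Let $G_k$ consist of the flights that are present at time $0$ or emitted in $E_k$. Every flight absorbed in $E_{k+1}$ belongs to $G_k$. Therefore

$$p^{G_k}=1_{E_k}p,\qquad|q^{G_k}|\geqslant1_{E_{k+1}}|q|.$$

If $p\in L_2(E_k)$, then (A.5) gives $q\in L_2(E_{k+1})$, and (8) gives $p\in L_2(E_{k+1})$. By induction, the waves are square integrable on every $E_k$. We can thus subtract finite quantities in (A.5) and use (8) to obtain

$$\|w^{G_k}(t)\|^2+\int_0^t1_{E_k}|y|^2\leqslant\|w_0\|^2+\int_0^t1_{E_k}|v|^2+2\int_0^t\langle w^{G_k},F\rangle.$$

The sets $G_k$ increase to almost all flights. Letting $k\to\infty$ proves "$\leqslant$" in (9) for every solution. Applying this to the difference of two solutions proves uniqueness.

Suppose in addition that $Z_+$ is null. We now know that $y\in L_2$, and we reverse the argument. Fix $t$. Let $E_k$ be the set of events before $t$ at which no ray with $k$ flights starts. Let $G_k$ consist of the flights present at $t$ or absorbed in $E_k$. On $(0,t)$,

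$$q^{G_k}=1_{E_k}q,\qquad|p^{G_k}|\geqslant1_{E_{k+1}}|p|.$$

Since $|q|^2\leqslant|p|^2+|y|^2$, induction again shows that the waves are square integrable on each $E_k$. Then (A.5) and (8) give

$$\|w(t)\|^2+\int_{E_k}|y|^2\geqslant\|w^{G_k}(0)\|^2+\int_{E_k}|v|^2+2\int_0^t\langle w^{G_k},F\rangle.$$

The limit $k\to\infty$ gives "$\geqslant$" in (9). Continuity of $w$ follows from Appendix A.

### D.3 Necessity in (b) and (c)

Suppose that $Z_-$ has positive measure. Each $\omega\in Z_-$ absorbs a flight emitted at another event of $Z_-$. Let $\gamma(\omega)$ be the first such flight in a fixed ordering of the channels, and let $\pi(\omega)$ be its emission event. By Appendix A, both maps are measurable and preimages of null sets are null.

Let $\mu_0$ be Lebesgue measure on $Z_-$, and define the image measures

$$\mu=\sum_{k\geqslant0}(\pi^k)_*\mu_0,\qquad\nu=\gamma_*\mu.$$

Then $\nu$ is absolutely continuous with respect to $\mathrm d\gamma$. For fixed $\omega$, the flights $\gamma(\pi^k\omega)$ occupy disjoint time intervals. Hence

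$$\nu(\text{flights present at }t)\leqslant\mu_0(Z_-)\quad\text{for every }t.$$

In particular, $\nu$ is $\sigma$-finite. Give each flight the constant value $u=(\mathrm d\nu/\mathrm d\gamma)^{1/2}$. This defines a nonzero solution $w$ of (2) with $F=0$, bounded energy and $w(0)=0$.

By (A.3), $|q|^2$ is the density of $\mu$ and $|p|^2$ is the density of $\pi_*\mu$. Since $\mu=\mu_0+\pi_*\mu$,

$$|q|^2=|p|^2+1_{Z_-}\quad\text{almost everywhere}.$$

Set $S=pq^\top/|q|^2$ where $q\neq0$, $S=0$ elsewhere, and $B=0$. This termination is passive and $p=Sq$.

The function $w$ is a solution for the data $w_0=0$, $v=0$, $g=-Kw$. Since $\langle w,g\rangle=0$, it violates "$\leqslant$" in (9). It therefore differs from the solution in (a), so both uniqueness and the power balance fail.

If $Z_+$ has positive measure, carry out the same construction with emitted flights and successors in place of absorbed flights and predecessors. It gives a solution with $F=0$, $w(0)=w(T)=0$ and

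$$|p|^2=|q|^2+1_{Z_+}.$$

Take the scalar input $v=1_{Z_+}$ and $g=-Kw$. Set $\Sigma=p\,(q,v)^\top/|p|^2$ where $p\neq0$, and $\Sigma=0$ elsewhere. This termination is passive, (5) holds, and $y=0$. At $t=T$, the left side of (9) is zero, while the right side is the measure of $Z_+$. ∎

## E Proof of Proposition 1

Choose $\rho\in C_c^\infty(0,1)$ with $\rho\geqslant0$ and $\int\rho=1$. For $k\geqslant0$, put

$$t_k=1-2^{-k},\qquad\rho_k(t)=2^{k+1}\rho\big(2^{k+1}(t-t_k)\big),\qquad d_k=\varepsilon2^{-k^2}.$$

Let $a=t+\alpha$ and $b=t+\beta$, with $\alpha(0)=0$ and $\beta(0)=1$. On $[t_k,t_{k+1}]$, define

$$(\dot\alpha,\dot\beta)=\begin{cases}(d_k,d_{k+1})\rho_k,&k\text{ even},\\-(d_{k+1},d_k)\rho_k,&k\text{ odd},\end{cases}$$

and keep $\alpha,\beta$ constant for $t\geqslant1$. Since $d_k2^{mk}\to0$ for every $m$, the motion is $C^\infty$. It tends to $[t,t+1]$ in every $C^m$ norm as $\varepsilon\to0$. In particular, $a<b$ and $\dot a,\dot b>0$ for small $\varepsilon$.

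The rates of the two channels are $-\dot\alpha$ and $\dot\beta$. Either both vanish, or one channel is incoming and the other outgoing. Thus (10) passes the outgoing wave unchanged to the incoming channel, and $y=0$.

In the label $\xi=s-t$, the solution is stationary inside $[\alpha,\beta]$. Take a nonzero initial state supported in $(0,d_0)$. During phase $0$, the left end absorbs it, and the right end emits an affinely rescaled copy of width $d_1$ and equal energy. During phase $1$, the right end absorbs exactly this copy, and the left end emits one of width $d_2$. Continuing in this way, and setting $x=0$ for $t\geqslant1$, gives a function of bounded energy that is constant on flights and satisfies (10). It is the solution in (i).

On a small interval to the right of any given time, both $\alpha$ and $\beta$ are monotone. Such an interval contains no returning flight. As a ray has finitely many crossings, no ray can be infinite in the backward direction. Thus $Z_-=\emptyset$, and the solution is unique by Theorem 2(b).

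The reflection $(t,s)\mapsto(2-t,3-s)$ preserves the equation, condition (10) and the stated properties of the motion. It turns this solution into a nonzero solution with zero initial state. Its multiples prove (ii). ∎

## F Proof of Theorem 3

### F.1 Discrete power balance

Take $\psi=w_{h,j}$ in (11) and apply the Leibniz rule. This gives

$$\frac{\mathrm d}{\mathrm dt}\int_{\mathbb S_i}w_{h,j}^2=2\int_{\mathbb S_i}w_{h,j}(Kw_h+g)_j+\big[2w_{h,j}\Phi_j-(\dot s-\lambda_j)w_{h,j}^2\big]_{s_{i-1}}^{s_i},\tag{F.1}$$

where $\dot s$ is the velocity of the node. At an interior node, the expression in brackets equals $(\dot s_i-\lambda_j)w_{h,j}^Lw_{h,j}^R$ from either side. An end contributes $p_{h,c}^2-q_{h,c}^2-\delta_{h,c}^2$. Summation proves (12). The calculation is valid for any incoming wave $p_h$.

### F.2 Convergence with prescribed incoming waves

Let $w$ be a continuous solution with waves $p,q\in L_2$. Let $\tilde w_h$ solve (11) with the exact incoming wave $p$ in place of $p_h$. Denote its outgoing wave by $\tilde q_h$ and its residual by $\tilde\delta_h$. We claim that

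$$\sup_t\|\tilde w_h(t)-w(t)\|+\|\tilde q_h-q\|_{L_2}+\|\tilde\delta_h\|_{L_2}\to0.\tag{F.2}$$

By (12), a subsequence satisfies $\tilde w_h\overset{*}{\rightharpoonup}\bar w$ in $L_\infty(\mathbb T,L_2)$ and $\tilde q_h\rightharpoonup\bar q$ in $L_2$. For $\phi\in C_c^\infty(\mathbb R)$, the $C^1$ function $\varphi=\sqrt{\partial_s\xi_j}\,\phi(\xi_j)$ satisfies

$$\partial_t\varphi+\lambda_j\partial_s\varphi+\tfrac12\lambda_j'\varphi=0.$$

Let $\psi$ be its continuous piecewise linear interpolant on the moving mesh. Then $\psi\to\varphi$ and $\partial_s\psi\to\partial_s\varphi$ uniformly. On each element, $\partial_t\psi$ is a convex combination of the two nodal values of $\partial_t\varphi+\dot s\,(\partial_s\varphi-\partial_s\psi)$. Hence $|\partial_t(\psi-\varphi)|\leqslant o(1)(1+W)$.

Use $\psi$ in (11) and sum over the elements. The interior fluxes cancel. Since $\int W\leqslant\kappa$, we obtain, uniformly in $t$,

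$$\begin{aligned}\langle\tilde w_{h,j}(t),\varphi(t)\rangle={}&\langle w_{0,j},\varphi(0)\rangle+\int_0^t\langle(K\tilde w_h+g)_j,\varphi\rangle\\&+\sum_c\int_0^t\sqrt{|\dot z_c|}\,(p_c-\tilde q_{h,c})\,\phi(z_c)+o(1),\end{aligned}\tag{F.3}$$

where $c$ runs over the two channels of family $j$. Pass to the limit and apply (A.1). In the variables (3), with $F=K\bar w+g$, this gives almost everywhere

$$\bar u_j(t,\xi)=u_{0,j}(\xi)+\int_0^t\hat F_j(\tau,\xi)\,\mathrm d\tau+\sum_c\ \sum_{\tau<t:\,z_c(\tau)=\xi}\frac{p_c(\tau)-\bar q_c(\tau)}{\sqrt{|\dot z_c(\tau)|}}.$$

For almost every label, the right side is absolutely continuous in $t$ apart from finitely many jumps at the crossings. It vanishes outside the flights, because $\bar w$ vanishes outside the domain. The jumps therefore give the endpoint values on the flights.

Thus $\bar w$ is a solution with initial state $w_0$ and waves $p,\bar q$. Applying (A.4) and Grönwall's inequality to $\bar w-w$ gives $\bar w=w$ and $\bar q=q$. So the whole sequence converges weakly.

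Let $t_h\to t$. By (F.3), $\tilde w_h(t_h)\rightharpoonup w(t)$. By (12) and (7),

$$\|\tilde w_h(t_h)\|^2+\int_0^{t_h}\big(|\tilde q_h|^2+|\tilde\delta_h|^2\big)\to\|w(t)\|^2+\int_0^t|q|^2.$$

Weak convergence together with this convergence of norms gives strong convergence and forces the residual to vanish. Since $t_h\to t$ was arbitrary and $w$ is continuous, (F.2) follows.

### F.3 A mesh-independent estimate for separated ends

With separated ends the segments decouple, so consider one of them. Let $w_h$ solve (11) with zero initial state and $g=0$. Suppose that at each end

$$|p_h|^2\leqslant M(|q_h|^2+|\eta|^2),$$

where $M\geqslant1$ and $\eta\in L_2$. We show that

$$\sup_t\|w_h(t)\|^2+\int_0^T\big(|q_h|^2+|\delta_h|^2\big)\leqslant C\int_0^T|\eta|^2,\tag{F.4}$$

with $C$ independent of the mesh.

The proof expresses the monotonicity behind Lemma 1(i) through weights. Let $\epsilon=1/(2M)$, let $\bar s_i$ be the midpoint of $\mathbb S_i$, and define

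$$\sigma_i=\frac{\bar s_i-\bar s_1}{\bar s_N-\bar s_1},\qquad m_{ij}=(1-\sigma_i)\epsilon^j+\sigma_i\epsilon^{n+1-j},\qquad\mathcal E=\sum_{i,j}m_{ij}\int_{\mathbb S_i}w_{h,j}^2.$$

Then $\epsilon^n\leqslant m_{ij}\leqslant1$. Since $\bar s_N-\bar s_1\geqslant\ell/2$,

$$|\dot m_{ij}|\leqslant8W/\ell,\qquad|m_{i+1,j}-m_{ij}|\leqslant(h_i+h_{i+1})/\ell.$$

Multiply (F.1) by $m_{ij}$ and sum. At an interior node, the inverse inequality for polynomials gives

$$|w_{h,j}^Lw_{h,j}^R|\leqslant C(h_ih_{i+1})^{-1/2}\|w_{h,j}\|_{L_2(\mathbb S_i)}\|w_{h,j}\|_{L_2(\mathbb S_{i+1})}.$$

By Assumption 2, the interior nodes together contribute at most $C(1+W)\mathcal E$. The same bound holds for the terms containing $K$ and $\dot m_{ij}$.

At $a$ the weights are $\epsilon^j$. At a given time, the outgoing families are those with $j\leqslant j_0$, for some $j_0\in\{0,\dots,n\}$, and all incoming families have $j>j_0$. This end therefore contributes at most

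$$\epsilon^{j_0+1}|p_h|^2-\epsilon^{j_0}|q_h|^2-\epsilon^n|\delta_h|^2\leqslant\tfrac12|\eta|^2-\tfrac12\epsilon^n\big(|q_h|^2+|\delta_h|^2\big).$$

At $b$, both the order of the families and the order of the weights are reversed, so the same estimate holds. Consequently,

$$\dot{\mathcal E}+\tfrac12\epsilon^n\big(|q_h|^2+|\delta_h|^2\big)\leqslant C(1+W)\mathcal E+\tfrac12|\eta|^2.$$

Grönwall's inequality proves (F.4).

### F.4 Closing the loop

For (b), Theorem 1 provides a continuous solution with $L_2$ waves, so (F.2) applies. The difference $w_h-\tilde w_h$ solves (11) with zero initial state and $g=0$. Its outgoing wave is $q_h-\tilde q_h$, and its incoming wave is

$$p_h-p=S(q_h-\tilde q_h)+S\eta,\qquad\eta=\tilde q_h-q.$$

Since $\eta\to0$ in $L_2$, estimates (F.4) and (F.2) prove (b).

For (c), first fix $\theta<1$ and apply (F.2) to the solution $w^\theta$ of Appendix D.1. With $\eta=\tilde q_h-q^\theta$, Young's inequality gives

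$$|p_h-p^\theta|^2\leqslant\theta|q_h-\tilde q_h|^2+\frac{\theta^2}{1-\theta}|\eta|^2.$$

Hence (12), applied to $w_h-\tilde w_h$, yields (F.4) without any weights. Thus $w_h\to w^\theta$ uniformly in time and $y_h\to y^\theta$ in $L_2$ as $h\to0$.

Finally, let $\theta\uparrow1$. By Appendix D.1 and uniqueness, $w^\theta(t)\rightharpoonup w(t)$ and $y^\theta\rightharpoonup y$. By (D.1) and the equality (9),

$$\limsup_{\theta\uparrow1}\Big(\|w^\theta(t)\|^2+\int_0^t|y^\theta|^2\Big)\leqslant\|w(t)\|^2+\int_0^t|y|^2.$$

Both convergences are therefore strong. ∎
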